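\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\subG}{\mathrm{subG}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}

\title{A Short Proof of the Error Bound for\\ Correlated Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Correlated Synthetic Controls estimate treatment effects in short panels with many treated units. The main theorem of \citet{moev} bounds their estimation error, with probability at least $1-3e^{-h^2/4}$, by a quantity that does not depend on selection into treatment. The theorem is stated for all $h>0$, and in that generality it is false. We give a one-page proof, from the inequalities of Jensen and Markov, of a bound that does hold for all $h$. With $n_0$ donors and $T_0$ pre-treatment periods, our bound implies the stated one, constants included, whenever $h\le3\sqrt{n_0T_0}$. It does so for every $h$ if the post-treatment factors have leverage at most $1$. Counterexamples show that $3$ cannot be replaced by $40$, nor $1$ by any larger number.
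\end{abstract}

\section{Introduction}

A Synthetic Control (SC) is a weighted average of untreated units, chosen to reproduce the past of a treated unit. Why should it also reproduce the future that this unit would have had without treatment? For the Correlated Synthetic Controls (CSC) estimator, \citet[Proposition 1]{moev} answers with a finite-sample error bound under an interactive fixed effects model. The bound does not involve the unobserved characteristics of the units. It is the basis of that paper's case for preferring CSC to Difference-in-Differences (DiD) under selection on unobservables.

The original argument passes through two lemmas and four claims. It uses a Hanson--Wright type inequality, an induction for sums of dependent subGaussian variables, and three separate tail estimates. Two observations remove the need for all of this. Averaging the weights over the treated units leaves a single SC, so no dependence between treated units has to be handled. The error of this single SC can then be controlled in one piece, through its moment generating function.

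We make two contributions. Firstly, we obtain in this way a short proof of a bound that holds at every confidence level. Secondly, we determine how much of the original statement is true. It cannot be proved in full, since it can fail in the far tail. We prove it with its own constants under either of two conditions, one on the confidence level and one on the factors. The first condition is optimal up to a numerical constant, and the threshold in the second is exactly optimal.

Section \ref{sec_mot} shows the idea in a two-period example. Section \ref{sec_est} reviews earlier work and defines the estimator, Section \ref{sec_the} states the results, and Section \ref{sec_con} concludes. The counterexamples are in Appendix \ref{ap_ex}. The whole proof of the bound is Appendix \ref{ap_main}.

\section{Motivating Example}\label{sec_mot}

Take two periods, no covariates and one factor, which grows from $1$ to $\rho$:
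\[
y_{i1}=\mu_i+\epsilon_{i1},\qquad y_{i2}=\tau D_{i2}+\rho\mu_i+\epsilon_{i2}.
\]
Suppose that an SC matches the treated unit in period 1. The gap between them in period 2 is then also their gap in the variable
\[
y_{i2}-\rho y_{i1}=\tau D_{i2}+\epsilon_{i2}-\rho\epsilon_{i1}.
\]
The unobservable $\mu_i$ has dropped out, so selection on it is harmless. In exchange, the standard deviation of the noise has been multiplied by $\sqrt{1+\rho^2}$. Our proof makes the same subtraction in general. The original bound fails because its far tail does not allow for this multiplier.

\section{Estimator Construction}\label{sec_est}

\subsection{Related work}

The ingredients of our proof are classical. \citet{adh} introduced the elimination of the loadings by a projection on the pre-treatment factors, and Lemma 1 of \citet{moev} extends it to many treated units. We rederive it by subtracting a weighted sum of past outcomes, in the manner of the time weights of \citet{sdid}. Bounding a subGaussian maximum by Jensen's inequality is a standard device, usually attributed to Pisier; see \citet[Section 2.5]{blm}.

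The closest results are those of Ben-Michael, Feller and Rothstein. \citet{ascm} give a high-probability bound for one treated unit which already grows only like $\sqrt{\log n_0}$ in the number of donors, so that rate is not ours. \citet[Theorem 2 of the arXiv version]{stag} allow many treated units, and point out that an average of SCs is an SC for the average treated unit. Their theorem normalises the factors, has separate terms for the noise before and after treatment, and holds with probability $1-6e^{-\delta^2/2}$ for a free parameter $\delta$. \citet{az} use subGaussian estimates to bound the bias of a related estimator. Compared with these papers, we put all the noise into one exponential moment, in which the factors appear through a single number. This avoids combining several tail events, and it is accurate enough to locate the threshold at which Moev's statement breaks down.

\subsection{Set-up}

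Units $1,\dots,n_0$ are donors and units $n_0+1,\dots,N=n_0+n_1$ are treated. Outcomes $y_{it}$ are observed in periods $1,\dots,T=T_0+1$, together with row vectors of covariates $\bx_i$. The indicator $D_{it}$ is $1$ when $i>n_0$ and $t=T$, and $0$ otherwise. For any unit-level variable $z$, we write $\bar z_{tr}$ and $\bar z_{don}$ for its averages over the two groups.

The CSC weights $\hat w_{ij}$ minimise
\[
\sum_{i>n_0}\sum_{t\le T_0}\Big(y_{it}-\sum_{j\le n_0}w_{ij}y_{jt}\Big)^2
\quad\text{subject to}\quad w_{ij}=\omega_j+\bx_i\boldsymbol{\alpha}^j\ge0,\quad\sum_{j\le n_0}w_{ij}=1 .
\]
As in Moev's theorem, there is no intercept. Ties are broken without using post-treatment outcomes. Put
\[
w_j=\frac1{n_1}\sum_{i>n_0}\hat w_{ij},\qquad \Delta z=\bar z_{tr}-\sum_{j\le n_0}w_jz_j .
\]
The estimator is $\hat\tau^{CSC}=\Delta y_T$. Our bound uses only two facts about it: the $w_j$ are non-negative with sum $1$, and they are functions of the covariates and the pre-treatment outcomes.

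\section{Theoretical properties}\label{sec_the}

\subsection{Data Generating Process}

A variable $Z$ is $\subG(\sigma^2)$ if $\E e^{sZ}\le e^{s^2\sigma^2/2}$ for all real $s$. Multiplying these inequalities shows that a linear combination $\sum_kc_kZ_k$ of independent $\subG(\sigma^2)$ variables is $\subG(\sigma^2\sum_kc_k^2)$.

\begin{assumption}[\underline{Factor Model}]\label{ass}
Outcomes are given by
\begin{equation}\label{dgp}
y_{it}=\bt_t\bx_i'+\tau D_{it}+\bl_t\bmu_i+\epsilon_{it},
\end{equation}
with fixed coefficients $\bt_t$ and fixed $(1\times F)$ factors $\bl_t$. In addition:
\begin{enumerate}[(i)]
\item the $\epsilon_{it}$ are iid $\subG(\sigma^2)$ with $\sigma>0$, and are independent of the covariates, the loadings $\bmu_i$ and the treatment assignment;
\item $\bl_{pre}'\bl_{pre}$ is invertible, where $\bl_{pre}$ has rows $\bl_1,\dots,\bl_{T_0}$.
\end{enumerate}
\end{assumption}

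Moev also requires that the $\bmu_i$ have a common mean, that they are correlated with treatment and with $\bx_i$, and that $\bx_i$ is independent of treatment. Our bound needs none of these conditions, while our counterexamples meet all of them. We compute probabilities conditionally on the covariates, loadings and assignment. The bounds then also hold unconditionally.

\begin{definition}[\underline{Exact Fit}]
$\Fit$ is the event that $\bx_i=\sum_j\hat w_{ij}\bx_j$ and $y_{it}=\sum_j\hat w_{ij}y_{jt}$ for every treated $i$ and every $t\le T_0$.
\end{definition}

Moev assumes Exact Fit. We keep it as an event, since it may well fail in a noisy panel \citep{fp}. This is more general: when it holds with probability one, it can be deleted from the probabilities below.

\subsection{CSC Bound}

Let $\lambda_{min}$ and $\lambda_{max}$ be the smallest and largest absolute values of the entries of $\bl_1,\dots,\bl_T$. Let $\phi_{min}$ and $\phi_{max}$ be the extreme eigenvalues of $\bl_{pre}'\bl_{pre}/T_0$.\footnote{The subscript $pre$ is omitted in Moev's statement and explicit in its proof.} Proposition 1 of \citet{moev} asserts that, for all $h>0$,
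\begin{equation}\label{claim}
P\big(\Fit\text{ and }|\hat\tau^{CSC}-\tau|\ge B(h)\big)\le3e^{-h^2/4},
\end{equation}
where
\[
B(h)=\frac{F\lambda_{max}^2}{\phi_{min}}\sqrt{\frac{2\sigma^2n_0}{T_0}+\frac{h\sigma}{T_0^{1.5}}}+\frac{h\sigma F\lambda_{min}^2}{\phi_{max}^2}+\sqrt2\,h\sigma .
\]
In our bound, the factors enter only through the leverage of the post-treatment period,
\[
\rho^2=\bl_T(\bl_{pre}'\bl_{pre})^{-1}\bl_T',\qquad\rho\ge0 .
\]

\begin{proposition}[\underline{Error of CSC}]\label{prop_main}
Suppose that Assumption \ref{ass} holds, and let
\[
C(h)=\sigma\rho\sqrt{2\log n_0}+h\sigma\sqrt{1+\rho^2}.
\]
Then, for every $h>0$,
\begin{equation}\label{ours}
P\big(\Fit\text{ and }|\hat\tau^{CSC}-\tau|\ge C(h)\big)\le2e^{-h^2/4}.
\end{equation}
If $\rho\le1$ or $h\le3\sqrt{n_0T_0}$, then $C(h)\le B(h)$, and so \eqref{claim} holds.
\end{proposition}
\begin{proof}
See Appendix \ref{ap_main}.
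\end{proof}

The proof subtracts the combination of past outcomes that cancels the loadings. The one remaining obstacle is that the weights depend on the pre-treatment noise. We remove it by bounding a weighted average by a maximum, which costs the term in $\log n_0$.

The conditions in the last sentence of the proposition are mild. We have $\rho\le1$ as soon as $T_0\ge F\lambda_{max}^2/\phi_{min}$. Whatever the factors are, the range $h\le3\sqrt{n_0T_0}$ covers all failure probabilities down to $3e^{-9n_0T_0/4}$. In Moev's example of German cities, where $n_0=99$ and $T_0=2$, this is below $10^{-190}$. Even so, the conditions cannot be dropped.

\begin{proposition}[\underline{Limits of the Original Bound}]\label{prop_false}
Inequality \eqref{claim} fails in models that satisfy Assumption \ref{ass} and Moev's further conditions on $\bmu_i$ and $\bx_i$. More precisely:
\begin{enumerate}[(i)]
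\item for all $n_0\ge2$ and $T_0\ge1$, there is such a model in which it fails at $h=40\sqrt{n_0T_0}$;
\item for every $\rho>1$, there is such a model with leverage $\rho^2$ in which it fails for some $h$.
\end{enumerate}
In (ii), and in (i) with $(n_0,T_0)=(2,1)$, Exact Fit holds with probability one and the weights are unique.
\end{proposition}
\begin{proof}
See Appendix \ref{ap_ex}.
\end{proof}

The failure therefore does not come from treating Exact Fit as an event. The gap in the original proof is in its Claims 2 and 3, which replace the coefficients in a sum of errors by their extreme values. That step is invalid because the errors take both signs.

\subsection{Estimation Error of DiD}

For the comparison with DiD we need only a familiar identity \citep[see, e.g.,][]{fp}. Let $\bar\bl_{pre}$ and $\bar\bt_{pre}$ denote averages over $t\le T_0$, and put $e_i=\epsilon_{iT}-T_0^{-1}\sum_{t\le T_0}\epsilon_{it}$.

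\begin{proposition}[\underline{Error of DiD}]\label{prop_did}
Let $\hat\tau^{DiD}$ be the OLS coefficient on $D_{it}$ in a regression of $y_{it}$ on $D_{it}$, unit effects and time effects. Under \eqref{dgp}, we have $\hat\tau^{DiD}-\tau=G+\bar e_{tr}-\bar e_{don}$, where
\[
G=(\bl_T-\bar\bl_{pre})(\bar\bmu_{tr}-\bar\bmu_{don})+(\bt_T-\bar\bt_{pre})(\bar\bx_{tr}-\bar\bx_{don})'.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{ap_did}.
\end{proof}

This corrects Proposition 2 of \citet{moev}, according to which the error behaves, as $n_1\to\infty$, like the first term of $G$ divided by $n_0$. There is no such divisor, and the donors' noise does not average out while $n_0$ is fixed.

\subsection{Discussion}

Moev's qualitative conclusion survives both corrections. The variable $\bar e_{tr}-\bar e_{don}$ is $\subG(4\sigma^2)$, so its absolute value reaches $\sqrt2\,h\sigma$ with probability at most $2e^{-h^2/4}$. Suppose that selection is strong enough to give $|G|\ge C(h)+\sqrt2\,h\sigma$. Propositions \ref{prop_main} and \ref{prop_did} then yield
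\[
P\big(\Fit\text{ and }|\hat\tau^{CSC}-\tau|\ge|\hat\tau^{DiD}-\tau|\big)\le4e^{-h^2/4}.
\]

\section{Conclusion}\label{sec_con}

One subtraction and one exponential moment are enough to bound the error of CSC, or of any estimator with convex weights chosen from pre-treatment data. The result implies Moev's bound outside a far-tail regime, in which that bound can be false. One limitation remains: when Exact Fit is not certain, a statement conditional on it requires dividing our probabilities by $P(\Fit)$, which may be small.

\begin{thebibliography}{9}

\bibitem[Abadie et~al.(2010)]{adh}
Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. \emph{Journal of the American Statistical Association} 105, 493--505.

\bibitem[Abadie and Zhao(2021)]{az}
Abadie, A. and Zhao, J. (2021). Synthetic controls for experimental design. arXiv:2108.02196.

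\bibitem[Arkhangelsky et~al.(2021)]{sdid}
Arkhangelsky, D., Athey, S., Hirshberg, D.~A., Imbens, G.~W. and Wager, S. (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111, 4088--4118.

\bibitem[Ben-Michael et~al.(2021)]{ascm}
Ben-Michael, E., Feller, A. and Rothstein, J. (2021). The augmented synthetic control method. \emph{Journal of the American Statistical Association} 116, 1789--1803. arXiv:1811.04170.

\bibitem[Ben-Michael et~al.(2022)]{stag}
Ben-Michael, E., Feller, A. and Rothstein, J. (2022). Synthetic controls with staggered adoption. \emph{Journal of the Royal Statistical Society, Series B} 84, 351--381. arXiv:1912.03290.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Ferman and Pinto(2021)]{fp}
Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. \emph{Quantitative Economics} 12, 1197--1221.

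\bibitem[Moev(2025)]{moev}
Moev, T. (2025). Correlated synthetic controls. arXiv:2507.08918.

\end{thebibliography}

\appendix

\section{Supplementary results and examples}\label{ap_ex}

Here we prove Proposition \ref{prop_false}. Both examples have $n_1=F=1$ and $\bt_t=0$. Let $X$ be uniform on $\{0,1\}$, and set $x_i=X$ and $\mu_i=X+d_i$ for constants $d_i$ given below. The covariate is then matched by any weights, and it is correlated with $\mu_i$. To meet Moev's remaining conditions, assign the roles $1,\dots,N$ to the units by an independent uniform permutation. The loadings then have a common mean, and $x_i$ is independent of treatment. The loadings are correlated with treatment because $d_N\ne\bar d_{don}$ in both examples. We index units by their roles.

Write $R_m$ for a sum of $m$ independent uniform signs. It is symmetric and $\subG(m)$, it lies in $[-m,m]$, and it equals each endpoint with probability $2^{-m}$.

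\subsection{The range of $h$}

Let $m=200n_0$, let the errors be distributed as $R_m$, and take $\sigma^2=m$. Set
\[
\lambda_1=\dots=\lambda_{T_0}=1,\quad\lambda_T=7\sqrt{T_0},\qquad d_1=0,\quad d_2=\dots=d_{n_0}=5m,\quad d_N=2m .
\]
For $t\le T_0$ and $2\le j\le n_0$, we always have
\[
y_{1t}\le X+m\le y_{Nt}\le X+3m<y_{jt}.
\]
In particular, Exact Fit is certain if $T_0=1$, and the weights are unique if also $n_0=2$.

For any $n_0$ and $T_0$, consider the event that $\epsilon_{1t}=m$ and $\epsilon_{Nt}=-m$ for all $t\le T_0$, and that $\epsilon_{NT}\ge\epsilon_{1T}$. On this event $y_{Nt}=y_{1t}$ for all $t\le T_0$, so the only minimiser puts weight $1$ on donor $1$. Hence $\Fit$ holds and
\[
\hat\tau^{CSC}-\tau=2m\lambda_T+\epsilon_{NT}-\epsilon_{1T}\ge14m\sqrt{T_0}.
\]
Now take $h=40\sqrt{n_0T_0}=\sqrt{8mT_0}$. Since $2n_0+\sqrt8\le4n_0=m/50$,
\[
B(h)=49\sqrt{mT_0(2n_0+\sqrt8)}+(\sqrt8+4)m\sqrt{T_0}<7m\sqrt{T_0}+7m\sqrt{T_0}.
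\]
So the error exceeds $B(h)$ on the event. Its probability is at least $\frac12\,2^{-2mT_0}=\frac12\,2^{-h^2/4}$. This is larger than $3e^{-h^2/4}$, because $(e/2)^{400n_0T_0}>6$. \qed

\subsection{The threshold for $\rho$}

Fix $\rho>1$, and let $n_0=2$, $T_0=1$ and $m\ge3$. Let the errors be distributed as $R_m/\sqrt m$, take $\sigma=1$, and set
\[
(\lambda_1,\lambda_2)=(m,\rho m),\qquad(d_1,d_2,d_3)=(0,m^2,2).
\]
The leverage is $\rho^2$, and we always have
\[
0\le y_{31}-y_{11}\le4m<m^3-2m\le y_{21}-y_{11}.
\]
Thus Exact Fit is certain, the weights are unique, and $w_2\le4/(m^2-2)$. With $u_i=\epsilon_{i2}-\rho\epsilon_{i1}$, the subtraction in Section \ref{sec_mot} gives
\[
\hat\tau^{CSC}-\tau=u_3-u_1-w_2(u_2-u_1).
\]
The last term is $O(m^{-3/2})$. By the central limit theorem, the error converges in distribution to $Z\sim N(0,2+2\rho^2)$ as $m\to\infty$. Here $B(h)=\rho^2\sqrt{4+h}+h/m^2+\sqrt2\,h$, so for fixed $h$ the left side of \eqref{claim} tends to
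\[
\pi(h)=P\big(|Z|\ge\rho^2\sqrt{4+h}+\sqrt2\,h\big).
\]
As $h\to\infty$, the Gaussian tail gives $h^{-2}\log\pi(h)\to-1/(2+2\rho^2)>-1/4$. Choose $h$ with $\pi(h)>3e^{-h^2/4}$, and then take $m$ large. \qed

\section{Proofs of main results}

\subsection{Proof of Proposition \ref{prop_main}}\label{ap_main}

\emph{Step 1: cancelling the loadings.} Let $(a_1,\dots,a_{T_0})=\bl_T(\bl_{pre}'\bl_{pre})^{-1}\bl_{pre}'$, so that $\sum_ta_t\bl_t=\bl_T$ and $\sum_ta_t^2=\rho^2$. The variables $\xi_i=\sum_ta_t\epsilon_{it}$ are independent and $\subG(\nu^2)$, where $\nu=\sigma\rho$. By \eqref{dgp},
\[
y_{iT}-\sum_ta_ty_{it}=\tau D_{iT}+\Big(\bt_T-\sum_ta_t\bt_t\Big)\bx_i'+\epsilon_{iT}-\xi_i .
\]
Apply $\Delta$ to both sides. On $\Fit$ we have $\Delta\bx=0$ and $\Delta y_t=0$ for $t\le T_0$, so $\hat\tau^{CSC}-\tau$ equals
\[
S:=\Delta\epsilon_T-\bar\xi_{tr}+\sum_{j\le n_0}w_j\xi_j .
\]
We bound $S$ on the whole probability space, without conditioning on $\Fit$.

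\medskip\noindent
\emph{Step 2: one exponential moment.} The last sum is at most $M=\max_{j\le n_0}\xi_j$. Let $s>0$ and $b=\nu\sqrt{2\log n_0}$. If $\nu>0$, Jensen's inequality with $p=1+b/(s\nu^2)$ gives
\[
\E e^{sM}\le\Big(\sum_{j\le n_0}\E e^{ps\xi_j}\Big)^{1/p}\le\exp\Big(\frac{b^2}{2p\nu^2}+\frac{ps^2\nu^2}{2}\Big)\le e^{sb+s^2\nu^2/2},
\]
where the last step uses $b\le ps\nu^2=s\nu^2+b$. If $\nu=0$, then $M=0$ and the resulting bound is trivial.

Given the pre-treatment errors, the weights are constants, so $\Delta\epsilon_T$ is conditionally $\subG(2\sigma^2)$: its squared coefficients sum to $1/n_1+\sum_jw_j^2\le2$. Also, $\bar\xi_{tr}$ is $\subG(\nu^2)$ and independent of $M$. Integrating out period $T$ first, we get
\[
\E e^{sS}\le e^{s^2\sigma^2}\,\E e^{-s\bar\xi_{tr}}\,\E e^{sM}\le e^{sb+s^2v^2},\qquad v=\sigma\sqrt{1+\rho^2}.
\]
Markov's inequality with $s=h/(2v)$ now gives $P(S\ge b+hv)\le e^{-h^2/4}$. The same argument applies to $-S$, with $\max_j(-\xi_j)$ in place of $M$. Since $b+hv=C(h)$, this proves \eqref{ours}.

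\medskip\noindent
\emph{Step 3: comparing the constants.} Let $\kappa=F\lambda_{max}^2/\phi_{min}$. We have $\|\bl_t\|^2\le F\lambda_{max}^2$ for every $t$. Hence $\rho^2\le\kappa/T_0$, and $\kappa\ge1$ because $\phi_{min}$ is at most the trace of $\bl_{pre}'\bl_{pre}/T_0$. Using $2\log n_0\le n_0$ and dropping non-negative terms from $B(h)$,
\[
C(h)/\sigma\le\rho\sqrt{n_0}+h\sqrt{1+\rho^2},\qquad B(h)/\sigma\ge\kappa\sqrt{2n_0/T_0}+\sqrt2\,h .
\]
If $\rho\le1$, the two right-hand sides compare term by term, since $\rho\le\kappa/\sqrt{T_0}$. If $\rho>1$ and $h\le3\sqrt{n_0T_0}$, then $\sqrt{1+\rho^2}\le\sqrt2+\rho-1$ and $(2\rho-3)^2\ge0$ give
\[
C(h)/\sigma-\sqrt2\,h\le(4\rho-3)\sqrt{n_0T_0}\le\tfrac43\rho^2\sqrt{n_0T_0}\le\kappa\sqrt{2n_0/T_0}.
\]
In both cases $C(h)\le B(h)$. \qed

\subsection{Proof of Proposition \ref{prop_did}}\label{ap_did}

Let $c_i=1/n_1$ for treated units and $c_i=-1/n_0$ for donors. Let $g_T=1$ and $g_t=-1/T_0$ for $t\le T_0$. These are affine functions of the group indicator and of the post-treatment indicator, whose product is $D_{it}$. So the array $(c_ig_t)$ lies in the span of the regressors and is orthogonal to the OLS residuals. It is orthogonal to the unit and time effects, because $\sum_ic_i=\sum_tg_t=0$, and its inner product with $(D_{it})$ is $1$. Therefore $\hat\tau^{DiD}=\sum_{i,t}c_ig_ty_{it}$. Substituting \eqref{dgp} gives the result. \qed

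\end{document}
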